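\documentclass[11pt,a4paper]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cN}{\mathcal N}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\uc}{\underline c}
\newcommand{\one}{\mathbf 1}

\title{An Inverse Ackermann Hierarchy of Learning Rates for\\
Approachability in Stackelberg Stochastic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kalathil, Borkar and Jain \cite{KBJ} studied Blackwell approachability in
Stackelberg stochastic games, for convex and non-convex targets. For an unknown
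transition kernel they proposed a learning scheme and suggested a power-law
rate. We ask which rates are possible when the target is merely approachable
and all data come from actual play. We answer this for irreducible games with
finitely many candidate kernels of common support, and for targets that are
finite disjoint unions of compact convex sets. The answer depends on an index
$k\in\{0,1,\dots,\infty\}$ read off a graph on the kernels. If $k=\infty$, the
worst-case expected distance $R_n$ to the target can be made $O(n^{-1/2})$.
Otherwise even $(\log n)^{-1-\epsilon}$ is impossible, and the optimal growth of
$\sum_{n\le N}R_n/n$ is
\[
\log N,\quad \log^{*}N,\quad \log^{**}N,\quad\dots\qquad\text{for }k=0,1,2,\dots
\]
Every level of this inverse Ackermann hierarchy occurs in a game with two
states, two actions per agent, and a target made of two segments. We also
determine the price of almost sure convergence, which is zero or one level.
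\end{abstract}

\section{Introduction}

A decision maker with several objectives often has more than one acceptable way
to operate. A network operator, for instance, may meet either of two service
contracts, while a mixture of the two meets neither. The set of acceptable
average costs is then a union of separate convex pieces. Which pieces can be
enforced depends on the dynamics, and these may have to be learned in the
presence of an adversary.

Steering an average vector cost to a set is the approachability problem of
Blackwell \cite{Blackwell}. In a known finite repeated game, every approachable
closed set, convex or not, can be approached at rate $n^{-1/2}$
\cite{Blackwell,Hou,Spinat}. Stochastic games with a known kernel were treated
in \cite{SS,Milman}, and a learning algorithm was given in \cite{MS}. Later work
obtained learning rates of order $n^{-1/2}$, up to logarithms, against an
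arbitrary opponent. Article \cite{WHL} does so for scalar costs in irreducible
games, and \cite{YTZS} for convex targets in episodic games. As in \cite{BT},
the opponent gains nothing in these problems by hiding a part of the kernel,
because that part does no harm until it is used.

Kalathil, Borkar and Jain \cite{KBJ} consider Stackelberg stochastic games, in
which a follower moves after seeing the leader's action. They characterize
approachable convex sets, give a sufficient condition for non-convex sets, and
propose a learning algorithm, for which they argue informally that the error
decays as a power of $n$. Their analysis needs every state--action triple to be
sampled with positive frequency. They point out that the follower cannot be
made to cooperate in this, and they resort to simulating the follower. It is
natural to ask whether a comparable rate can be had without simulation, for any
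target that is approachable under the true kernel.

We show that it cannot, and we find the rates that replace it. The new
difficulty is that the follower can stop supplying information. Suppose that
after step $m$ she uses only actions on which two kernels agree. The likelihood
ratio between them then stays frozen at $e^{O(m)}$. If the leader's present
piece is unsafe under the less likely kernel, he must eventually leave it,
although he is probably right to stay. Leaving is costly, since the average
cost has to cross the gap between two pieces. All he can do is spread this cost
over a long period. The argument propagates along chains of kernels, and each
link replaces one period by exponentially many successive periods. This is
Ackermann's recursion.

Our contributions are (i) a lower bound for all strategies, in terms of a
combinatorial index of the family of kernels, (ii) a learning algorithm that
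matches it for every value of the index, and (iii) the corresponding pair of
results for strategies that converge almost surely, as \cite{KBJ} requires. The
inverse Ackermann hierarchy is familiar from data structures \cite{Tarjan} and
unbounded search \cite{RS}. We know of no earlier occurrence of it in
approachability.

Section 2 describes the model and defines the index. Section 3 states the main
theorem and proves the lower bound. Section 4 treats almost sure convergence
and shows that every level occurs. Section 5 gives the algorithm, and Section 6
concludes. Two auxiliary propositions are proved in the Appendix.

\section{Preliminaries}

The state space $\cS$ and the action spaces $\cA$ of the leader and $\cB$ of the
follower are finite. The initial state $s_1$ is arbitrary and fixed. At step
$n\ge1$ the leader chooses $a_n$, and the follower sees it and chooses $b_n$. The
\emph{triple} $e_n=(s_n,a_n,b_n)$ yields the cost $\uc(e_n)\in\mathbb R^K$, and
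$s_{n+1}$ is drawn from $p(\cdot|e_n)$. Both agents observe all past states and
actions, and both may randomize. Put $x_0=0$ and
$x_n=\frac1n\sum_{t\le n}\uc(e_t)$.

The target is $D=D_1\cup\dots\cup D_J$, where the \emph{pieces} $D_i$ are
nonempty, compact, convex and pairwise disjoint. We write $d(x,D)$ for Euclidean
distance. After scaling, $D$ and all costs lie in the unit ball, so that
\begin{equation}\label{eq:speed}
\|x_n-x_t\|\le 2(n-t)/n\qquad(0\le t<n).
\end{equation}
The leader knows $\uc$ and $D$. About $p$ he knows only that it belongs to a
given family $\cP$.

\begin{assumption}\label{as:irr}
The family $\cP$ is finite and its members have the same zero entries. Under
each of them, every pair of stationary strategies gives an irreducible chain.
\end{assumption}

The irreducibility condition is that of \cite{KBJ}. Fix an integer $M\ge2$ such
that every positive transition probability is at least $1/M$. We use the
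following standard facts.

\begin{proposition}\label{pr:dp}
Let $p\in\cP$.

(i) For any state $s$, any strategies and any history ending with $s_n$, the
conditional probability that $s\in\{s_n,\dots,s_{n+|\cS|-1}\}$ is at least
$M^{-|\cS|}$.

(ii) For $\|\lambda\|\le1$ there is a unique number $v_p(\lambda)$ for which
\begin{equation}\label{eq:dp}
v_p(\lambda)+h(s)=\min_a\max_b\Big[\langle\lambda,\uc(s,a,b)\rangle
+\sum_{s'}p(s'|s,a,b)h(s')\Big],\qquad s\in\cS,
\end{equation}
has a solution, and $|v_p(\lambda)|\le1$. Solutions $h_{p,\lambda}$ can be chosen
with $h_{p,0}=0$ and
$\|h_{p,\lambda}-h_{p,\lambda'}\|_\infty\le H\|\lambda-\lambda'\|$, where
$H=2|\cS|M^{|\cS|}$.
\end{proposition}

Define
\[
\cP_i=\Big\{p\in\cP:\ v_p(\lambda)\le\max_{z\in D_i}\langle\lambda,z\rangle
\text{ whenever }\|\lambda\|\le1\Big\}.
\]
This is Blackwell's condition for $D_i$ to be approachable under the known
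kernel $p$ \cite{SS,KBJ}.

\begin{assumption}\label{as:cover}
$\cP=\cP_1\cup\dots\cup\cP_J$.
\end{assumption}

Equivalently, $D$ is approachable under each $p\in\cP$ when $p$ is known (see
Remark \ref{rem:cover}). Both assumptions are in force throughout. The letters
$C$ and $\kappa$ denote positive constants that may change from line to line.
Unless stated otherwise, they do not depend on time or on the strategies.

Given a strategy of the leader, let $\PP_{p,\tau}$ be the law of the play under
the kernel $p$ and the follower's strategy $\tau$.

\begin{definition}[Risk and Consistency]
The \emph{risk} of the leader's strategy at step $n$ is
\[
R_n=\max_{p\in\cP}\ \sup_\tau\ \EE_{p,\tau}\,d(x_n,D).
\]
The strategy is \emph{consistent} if $d(x_n,D)\to0$ $\PP_{p,\tau}$-almost surely
for all $p\in\cP$ and all $\tau$.
\end{definition}

A \emph{policy} of the follower is a map $\beta:\cS\times\cA\to\cB$. A
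\emph{cell} is a set of the form
\[
[p]_\beta=\{q\in\cP:\ q(\cdot|s,a,\beta(s,a))=p(\cdot|s,a,\beta(s,a))
\text{ for all }s,a\}.
\]
Its members cannot be told apart while the follower uses $\beta$. Form a graph
on $\cP$ by joining two kernels when they share a cell, and let
$\cN(p)=\bigcup_\beta[p]_\beta$ consist of $p$ and its neighbours. Let
$\delta_i(p)$ be the graph distance from $p$ to $\cP\setminus\cP_i$, with value
$\infty$ if there is no path. Thus $p\in\cP_i$ if and only if
$\delta_i(p)\ge1$. For $F\subseteq\cP$ put $\delta_i(F)=\min_{q\in F}\delta_i(q)$.

\begin{definition}[Overlap Index]
The \emph{overlap index} is
$\displaystyle k=\min_{F\text{ a cell}}\ \max_i\ \delta_i(F)\in\{0,1,\dots,\infty\}$.
\end{definition}

It remains to define the rates. For every $j\ge0$ put $\ell_j(x)=x-1$ when
$x\le1$. For $x>1$ put
\begin{equation}\label{eq:ell}
\ell_0(x)=\ln x,\qquad \ell_{j+1}(x)=1+\ell_{j+1}(\ell_j(x)).
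\end{equation}
The second identity then holds for all real $x$. The integer
$\lceil\ell_{j+1}(n)\rceil$ counts the applications of $\ell_j$ needed to bring
$n$ down to at most $1$. So $\ell_0,\ell_1,\ell_2,\dots$ are differentiable
versions of $\log,\log^*,\log^{**},\dots$. Set
\[
r_j(x)=x\,\ell_j'(x)\quad(j<\infty),\qquad r_\infty(x)=x^{-1/2}.
\]
In particular $r_0(n)=1$ and
$r_1(n)=1/(\ln n\cdot\ln\ln n\cdot\ln\ln\ln n\cdots)$, where only the factors
exceeding $1$ are kept. For finite $j$ we have $r_{j+1}=o(r_j)$.

\begin{proposition}\label{pr:ell}
Each $\ell_j$ is well defined, continuously differentiable, concave, strictly
increasing and unbounded above, and $\ell_{j+1}(x)\le\ell_j(x)\le x-1$. For
$0\le j\le L<\infty$ and $x,n\ge1$,
\begin{align}
\ell_L'(x)&\ge\ell_j'(x)\,\max\{1,\ell_j(x)\}^{-L3^L},\label{eq:compare}\\
\sqrt n+\sum_{t\le n}r_L(t)&\le C_L\,n\,r_L(n).\label{eq:slow}
\end{align}
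\end{proposition}

\section{Optimal Rates for Unions of Convex Sets}

The overlap index determines the optimal rate. We prove part (i) of the
following theorem here, and part (ii) in Section \ref{sec:alg}.

\begin{theorem}\label{th:main}
(i) (Lower Bound) If $k<\infty$, every strategy of the leader satisfies
\begin{equation}\label{eq:lower}
\sum_{n\le N}\frac{R_n}{n}\ge\kappa\,\ell_k(N)-C\quad\text{for all }N,
\qquad\text{and}\qquad
\limsup_{n\to\infty}\frac{R_n}{r_k(n)}\ge\kappa .
\end{equation}

(ii) (Matching Strategy) For every $k\le\infty$ there is a strategy with
$R_n\le C\,r_k(n)$ for all $n$.
\end{theorem}

By concavity, $\sum_{n\le N}r_k(n)/n\le1+\ell_k(N)$ for finite $k$. Hence the
first bound in \eqref{eq:lower} implies the second, and by (ii) both are sharp
up to constants. There is also a gap: if some strategy has
$\sum_nR_n/n<\infty$, then some strategy has $R_n=O(n^{-1/2})$.

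The proof divides time into windows, each of which contributes a constant to
the sum in \eqref{eq:lower}. Fix the leader's strategy and write
\[
W(m,N)=\sum_{m\le n<N}\frac{R_n}{n}.
\]
We may suppose $J\ge2$, since otherwise $k=\infty$. Let $\gamma\in(0,2]$ be the
least distance between two pieces, and let $m_0=\lceil12/\gamma\rceil$. Let $I_n$
be the index of the piece nearest to $x_n$, the smallest one in case of a tie.
We first show that a change of piece has a fixed cost.

\begin{proposition}\label{pr:cross}
For $m_0\le m\le N$ and all $p,\tau$,
\[
\PP_{p,\tau}(I_N\ne I_m)\le144\,\gamma^{-2}\,W(m,2N).
\]
\end{proposition}

\begin{proof}
If $I_N\neq I_m$, then $I_t\ne I_{t+1}$ for some $t\in[m,N)$. By
\eqref{eq:speed},
\begin{equation}\label{eq:gap}
\gamma\le d(x_t,D)+\|x_{t+1}-x_t\|+d(x_{t+1},D)\le2d(x_t,D)+\frac4{t+1},
\end{equation}
so $d(x_t,D)\ge\gamma/3$. By \eqref{eq:speed} again, $d(x_n,D)\ge\gamma/6$ for
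$t\le n\le(1+\gamma/12)t$. There are at least $\gamma t/12$ such integers $n$,
all smaller than $2t$. Thus
$\sum_{m\le n<2N}d(x_n,D)/n\ge\gamma^2/144$ on the event $I_N\ne I_m$. Take
expectations.
\end{proof}

Next we define the windows. For each pair $(p,i)$ with $p\notin\cP_i$, fix a
vector $\lambda$ with $\|\lambda\|\le1$ and
$v_p(\lambda)-\max_{z\in D_i}\langle\lambda,z\rangle>0$. Let $g$ be the smallest
of these finitely many differences, and let $\Lambda=\lceil(4+4H)/g\rceil$. For
integers $m\ge1$ put
\[
f_0(m)=4\Lambda m,\qquad
f_j(m)=(\underbrace{f_{j-1}\circ\dots\circ f_{j-1}}_{M^m\text{ times}})(m).
\]
Note that $f_j(m)\ge2m$. The next proposition is the heart of the argument.

\begin{proposition}\label{pr:window}
For each finite $j$ there is a constant $C_j$ with the following property. If
$\delta_i(p)\le j$, then for all $\tau$ and all $m\ge m_0$,
\[
\PP_{p,\tau}(I_m=i)\le C_j\,W(m,f_j(m)).
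\]
\end{proposition}

\begin{proof}
We use induction on $j$. In both parts of the proof, $\tau'$ is a strategy that
follows $\tau$ for $m$ steps and a policy $\beta$ afterwards. This modification
does not change the law of $I_m$.

Let $j=0$, so that $p\notin\cP_i$. Take the vector $\lambda$ fixed above, and let
$\beta(s,a)$ attain the inner maximum in \eqref{eq:dp} with $h=h_{p,\lambda}$.
For $t>m$,
\begin{equation}\label{eq:punish}
\langle\lambda,\uc(e_t)\rangle\ge v_p(\lambda)+h(s_t)-\sum_{s'}p(s'|e_t)h(s').
\end{equation}
Summing over $t$ shows that, given $e_1,\dots,e_m$, the conditional mean of
$\langle\lambda,x_n\rangle$ is at least $v_p(\lambda)-(2m+2H)/n$. We have
$d(x,D_i)\ge\langle\lambda,x\rangle-\max_{z\in D_i}\langle\lambda,z\rangle$. So
the conditional mean of $d(x_n,D_i)$ is at least $g/2$ when $n\ge\Lambda m$. For
these $n$,
\[
\frac g2\,\PP_{p,\tau}(I_m=i)
\le\EE_{p,\tau'}\big[d(x_n,D_i)\one\{I_m=i\}\big]
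\le R_n+2\,\PP_{p,\tau'}(I_n\ne I_m).
\]
Some $n\in[\Lambda m,2\Lambda m)$ has $R_n\le2W(\Lambda m,2\Lambda m)$. For this
$n$, Proposition \ref{pr:cross} bounds the right side by $C\,W(m,4\Lambda m)$.

Now let $j\ge1$. Choose $\beta$ and $q\in[p]_\beta$ with $\delta_i(q)\le j-1$,
allowing $q=p$. Under $\tau'$, every transition after the first $m$ has the same
probability under $p$ as under $q$. Each of the first $m$ has likelihood ratio at
most $M$. Therefore
\begin{equation}\label{eq:frozen}
\PP_{p,\tau'}(I_N=i)\le M^m\,\PP_{q,\tau'}(I_N=i)\qquad\text{for every }N\ge m.
\end{equation}
The factor $M^m$ does not depend on $N$. Proposition \ref{pr:cross} and the
induction hypothesis give
\begin{align}
\PP_{p,\tau}(I_m=i)&\le\PP_{p,\tau'}(I_N\ne I_m)+\PP_{p,\tau'}(I_N=i)\notag\\
&\le144\gamma^{-2}\,W(m,2N)+C_{j-1}M^m\,W(N,f_{j-1}(N)).\label{eq:step}
\end{align}
Put $N_0=m$ and $N_{u+1}=f_{j-1}(N_u)$. The $M^m$ intervals $[N_u,N_{u+1})$,
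$0\le u<M^m$, partition $[m,f_j(m))$. One of them therefore has
\[
W(N_u,N_{u+1})\le M^{-m}\,W(m,f_j(m)).
\]
Take $N=N_u$ in \eqref{eq:step}. Since $2N_u\le N_{u+1}\le f_j(m)$, the claim
holds with $C_j=C_{j-1}+144\gamma^{-2}$.
\end{proof}

We now count the windows.

\begin{proposition}\label{pr:count}
For each finite $j$ there is a constant $B_j>0$ with the following property. If
$W(m,f_j(m))\ge w>0$ for all integers $m\ge m_1$, then for all $N$,
\[
\sum_{n\le N}\frac{R_n}n\ge w\Big(\frac{\ell_j(N)-\ell_j(m_1)}{B_j}-1\Big).
\]
\end{proposition}

\begin{proof}
We claim that $\ell_j(f_j(m))\le\ell_j(m)+B_j$ for all $m\ge1$. For $j=0$ take
$B_0=\ln(4\Lambda)$. If the claim holds for $j-1$, then for large $m$,
\[
\ell_{j-1}(f_j(m))\le m+B_{j-1}M^m\le\exp(\exp m).
\]
By \eqref{eq:ell} and $\ell_{j-1}\le\ell_0$, we have $\ell_j(e^x)\le1+\ell_j(x)$
for $x\ge0$. Hence, for large $m$,
\[
\ell_j(f_j(m))=1+\ell_j\big(\ell_{j-1}(f_j(m))\big)\le3+\ell_j(m).
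\]
A larger constant covers the remaining finitely many $m$, which proves the
claim.

Put $m_{u+1}=f_j(m_u)$ for $u\ge1$. By the claim, $m_{u+1}\le N$ whenever
$\ell_j(m_1)+uB_j\le\ell_j(N)$. Each window $[m_u,m_{u+1})$ contributes at least
$w$ to the sum.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}(i)]
Choose a cell $F=[p]_\beta$ with $\delta_i(F)\le k$ for every $i$, and let the
follower use $\beta$ from the start. The play then has the same law under all
kernels of $F$. Given $m\ge m_0$, some $i$ has $\PP(I_m=i)\ge1/J$ under this law.
Apply Proposition \ref{pr:window} to a kernel $q\in F$ with $\delta_i(q)\le k$.
It gives $W(m,f_k(m))\ge1/(JC_k)$, and Proposition \ref{pr:count} completes the
proof.
\end{proof}

\begin{remark}
The risk $R_n$ involves only the first $n$ steps. It is unchanged if the follower
is required to randomize uniformly from some step on. Thus a purely asymptotic
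promise that the follower will explore does not improve the rate.
\end{remark}

\section{Extensions and Examples}

\subsection{Almost Sure Approachability}

Approachability is defined in \cite{KBJ} by almost sure convergence, so we also
want the best rate among consistent strategies. The relevant index uses
neighbourhoods in place of cells:
\[
k^*=\min_{p\in\cP}\ \max_i\ \delta_i(\cN(p)).
\]
Every cell lies in a neighbourhood, so $k^*\le k$. Every $p$ has
$\delta_i(p)\ge k$ for some $i$, so $k^*\ge k-1$.

\begin{theorem}\label{th:as}
(i) (Lower Bound) If $k^*<\infty$, every consistent strategy satisfies
\eqref{eq:lower} with $k^*$ in place of $k$. Here the constants may depend on the
strategy.

(ii) (Matching Strategy) There is a consistent strategy with
$R_n\le C\,r_{k^*}(n)$ for all $n$.
\end{theorem}

Part (ii) is proved in Section \ref{sec:alg}. For part (i) we need a diagonal
argument, similar to the one for locking sequences in inductive inference
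\cite{BB}. Say that a strategy of the follower \emph{ends with} $\beta$ if it
uses $\beta$ after some deterministic step.

\begin{proposition}\label{pr:lock}
Suppose that $d(x_n,D)\to0$ almost surely under $p$, against every $\tau$. Then
there is an $i$ such that, for every policy $\beta$, some $\tau$ ending with
$\beta$ has $\lim_n\PP_{p,\tau}(I_n=i)>0$.
\end{proposition}

\begin{proof}
By \eqref{eq:gap}, $I_n$ is almost surely eventually constant, so these limits
exist. Suppose the claim is false. Then for each $i$ there is a policy $\beta_i$
such that $\PP_{p,\tau}(I_n=i)\to0$ for every $\tau$ ending with $\beta_i$.

Let $i(1),i(2),\dots$ run cyclically through $1,\dots,J$. Construct $\tau$ and
deterministic steps $0=N_0<N_1<\cdots$ recursively. After step $N_{u-1}$ use
$\beta_{i(u)}$, up to a step $N_u$ with
$\PP_{p,\tau}(I_{N_u}=i(u))\le2^{-u}$. For the resulting $\tau$, all $J$ limits
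are zero. But their sum is $1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:as}(i)]
Let $p$ attain the minimum defining $k^*$, and take $i$ from Proposition
\ref{pr:lock}. There are $\beta$ and $q\in[p]_\beta$ with $\delta_i(q)\le k^*$.
Take $\tau$ ending with $\beta$ such that $\lim_n\PP_{p,\tau}(I_n=i)>0$. By
\eqref{eq:frozen}, $\liminf_n\PP_{q,\tau}(I_n=i)>0$. Proposition \ref{pr:window},
applied to $q$, gives $\liminf_mW(m,f_{k^*}(m))>0$. Now apply Proposition
\ref{pr:count}.
\end{proof}

\begin{remark}\label{rem:cover}
Proposition \ref{pr:lock} does not use Assumption \ref{as:cover}, and its index
$i$ satisfies $p\in\cP_i$. Otherwise take the policy $\beta$ of
\eqref{eq:punish}. Against any $\tau$ ending with $\beta$, the strong law for
martingales gives $\liminf_n d(x_n,D_i)>0$ almost surely, and hence
$\PP_{p,\tau}(I_n=i)\to0$. So Assumption \ref{as:cover} is necessary for $D$ to
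be approachable under each kernel.
\end{remark}

\subsection{A Two-State Game with Every Index}

Let $\cS=\cB=\{0,1\}$ and $\cA=\{-1,1\}$. Let $\uc(s,a,b)=(a,s)$, and let $D$ be
the union of the two segments
\[
D_+=\{1\}\times[0,\tfrac23],\qquad D_-=\{-1\}\times[\tfrac13,1].
\]
Halving all vectors restores our normalization. A kernel is given by a pair
$(\theta_0,\theta_1)\in(0,1)^2$: when the follower plays $b$, the next state is
$1$ with probability $\theta_b$.

For an integer $\nu\ge1$, choose numbers
\[
y_0=\tfrac14,\qquad \tfrac13\le y_1<\dots<y_\nu\le\tfrac23,\qquad
y_{\nu+1}=\tfrac34 .
\]
For $0\le u\le\nu$, let $p_u=(y_u,y_{u+1})$ if $u$ is even and
$p_u=(y_{u+1},y_u)$ if $u$ is odd.

\begin{theorem}\label{th:ex}
The family $\cP=\{p_0,\dots,p_\nu\}$ satisfies Assumptions \ref{as:irr} and
\ref{as:cover}, and it has $k=\lfloor\nu/2\rfloor$ and
$k^*=\lfloor(\nu-1)/2\rfloor$. Thus every finite pair $(k,k^*)$ with
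$\max\{0,k-1\}\le k^*\le k$ occurs.
\end{theorem}

\begin{proof}
All transition probabilities are positive, so Assumption \ref{as:irr} holds.
Equation \eqref{eq:dp} is solved by $h(s)=\lambda_2s$ and
$v(\lambda)=-|\lambda_1|+\max_b\lambda_2\theta_b$. So a kernel lies in $\cP_+$
exactly when $\max_b\theta_b\le\frac23$, and in $\cP_-$ exactly when
$\min_b\theta_b\ge\frac13$. Hence $\cP_+=\cP\setminus\{p_\nu\}$ and
$\cP_-=\cP\setminus\{p_0\}$, which gives Assumption \ref{as:cover}.

A non-constant policy has only singleton cells. The constant policy $b$ groups
the kernels by their value of $\theta_b$. So the cells with more than one element
are the pairs $\{p_{u-1},p_u\}$, $1\le u\le\nu$. The graph is a path, with
$\delta_-(p_u)=u$ and $\delta_+(p_u)=\nu-u$. Therefore
\[
k=\min_{1\le u\le\nu}\max\{u-1,\nu-u\}=\lfloor\nu/2\rfloor,\qquad
k^*=\min_{0\le u\le\nu}\max\{u,\nu-u\}-1=\lfloor(\nu-1)/2\rfloor.\qedhere
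\]
\end{proof}

The optimal order of $\sum_{n\le N}R_n/n$ in this game is as follows.
\begin{center}
\begin{tabular}{l|cccccc}
number of kernels&2&3&4&5&6&7\\ \hline
all strategies&$\log N$&$\log^*N$&$\log^*N$&$\log^{**}N$&$\log^{**}N$&$\log^{***}N$\\
consistent strategies&$\log N$&$\log N$&$\log^*N$&$\log^*N$&$\log^{**}N$&$\log^{**}N$
\end{tabular}
\end{center}
With three kernels, the leader can have $R_n\to0$ or almost sure convergence,
but he cannot have both.

\begin{remark}
Under each kernel, one of the two segments is approached by repeating a single
action. However, the union $D$ fails the sufficient condition of
\cite[Theorem 3]{KBJ} under $p_0$ and $p_\nu$. The example therefore limits
extensions of that work to general approachable targets. It is not a
counterexample to that theorem.
\end{remark}

\section{A Learning Algorithm with the Optimal Rate}\label{sec:alg}

The algorithm steers towards one piece at a time. It uses Blackwell's rule with
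the direction updated at every step, as in \cite{KBJ}, and it distinguishes
known from unknown triples, as in \cite{BT}. The new ingredient is a hierarchy
of tests that decide when to change the piece. Their times are shifted at
random, a standard device in online algorithms.

Let $\Delta$ be the least nonzero value of $|p(s'|e)-q(s'|e)|$ over $p,q\in\cP$
and all $e,s'$, with $\Delta=1$ if there is none. A triple is \emph{known} at
step $n$ if it has been played at least $\lceil n^{1/4}\rceil$ times before that
step. Let $\bar p_n$ denote the empirical transition frequencies. Let $\cQ_n$ be
the set of $q\in\cP$ such that
\begin{equation}\label{eq:conf}
|q(s'|e)-\bar p_n(s'|e)|<\Delta/2\qquad\text{for all known $e$ and all $s'$}.
\end{equation}
If there is no such $q$, put $\cQ_n=\cP$. At step $n$, piece $i$ \emph{passes test
$j$}, for $1\le j\le\infty$, if $\delta_i(\cQ_n)\ge j$. It \emph{passes test $0$}
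if $\cQ_n\cap\cP_i\ne\emptyset$.

\medskip
\noindent\textbf{Learning Algorithm of Level $L\in\{0,1,\dots,\infty\}$:}
Fix an order on $\cP$, draw $U$ uniformly from $[0,1]$, and put $i_0=1$. At step
$n$:
\begin{enumerate}
\item If $L\in\{0,\infty\}$, test $L$ is \emph{due}. Otherwise the due tests are
those $j\in\{1,\dots,L\}$ with
\[
\lfloor\ell_j(n)+U\rfloor>\lfloor\ell_j(n-1)+U\rfloor .
\]
\item If $i_{n-1}$ fails a due test and some piece passes test $L$, let $i_n$ be
the first such piece after $i_{n-1}$ in cyclic order. Otherwise put
$i_n=i_{n-1}$.
\item Let $q_n$ be the first member of $\cQ_n\cap\cP_{i_n}$, or the first member
of $\cP$ if this set is empty. Let $z_n$ be the projection of $x_{n-1}$ on
$D_{i_n}$, and put
\[
w_n=(n-1)(x_{n-1}-z_n),\qquad \lambda_n=\frac{w_n}{\sqrt{\|w_n\|^2+n}},\qquad
h_n=h_{q_n,\lambda_n}.
\]
\item If $u^2\le n<u^2+|\cS|$ for some integer $u\ge1$, \emph{explore} by choosing
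$a_n$ uniformly. Otherwise play a minimizer in \eqref{eq:dp} for
$q_n,\lambda_n,h_n$ at the state $s_n$.
\end{enumerate}

\noindent\textbf{Why several tests are used.}
Test $1$ keeps the leader away from pieces that may not be approachable. It has
to be run relatively often, and it would be expensive if it often caused a
change. A piece that has passed test $2$, however, will keep passing test $1$
unless some estimate is wrong. In the same way test $j+1$ protects against
failures of test $j$, and it can be run much less often. So only the rarest
test contributes to the order of the risk.

Theorems \ref{th:main}(ii) and \ref{th:as}(ii) are the cases $L=k$ and $L=k^*$ of
the following result.

\begin{theorem}\label{th:alg}
If $L\le k$, the algorithm has $R_n\le C\,r_L(n)$ for all $n$. If $L\le k^*$, it
is also consistent.
\end{theorem}

\begin{proof}
Fix the true kernel $p$ and the follower's strategy.

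\medskip\noindent\emph{Step 1: Estimation.}
Call step $n$ \emph{sound} if $p$ satisfies \eqref{eq:conf} and, for every
$(s,a)$, some triple $(s,a,b)$ is known. At a sound step, $\cQ_n$ consists
exactly of the kernels that agree with $p$ on the known triples. Hence
\begin{equation}\label{eq:sound}
p\in\cQ_n\subseteq[p]_\beta\subseteq\cN(p)\qquad\text{for some }\beta .
\end{equation}
In particular some piece passes test $L$ at a sound step. This follows from
$L\le k$ when $L\ge1$, and from Assumption \ref{as:cover} when $L=0$.

For real $y\ge0$, let $G_y$ be the event that all steps $n\ge y$ are sound. We
claim that
\begin{equation}\label{eq:eps}
\PP(G_y^c\mid U)\le\varepsilon(y):=C\exp(-\kappa y^{1/4}).
\end{equation}
The successive transitions from each triple can be read from an i.i.d.\ sequence
independent of $U$. By Hoeffding's inequality and a union bound over sample
sizes, $p$ violates \eqref{eq:conf} with probability at most
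$Cn\exp(-\Delta^2n^{1/4}/2)$.

Next, at least $\sqrt n-C$ disjoint exploration blocks end before step $n$. By
Proposition \ref{pr:dp}(i), each block contains a given pair $(s,a)$ with
conditional probability at least $M^{-|\cS|}/|\cA|$. By the Azuma--Hoeffding
inequality, the pair is played at least $\kappa\sqrt n$ times, except with
probability $Ce^{-\kappa\sqrt n}$. For large $n$ this count exceeds
$|\cB|\lceil n^{1/4}\rceil$, so some $(s,a,b)$ is known. Both estimates hold
given $U$. Summing over $n\ge y$ proves \eqref{eq:eps}.

\medskip\noindent\emph{Step 2: Steering.}
Call step $t$ \emph{bad} if it is not sound or if
$\cQ_t\cap\cP_{i_t}=\emptyset$. Put
\[
\xi_t=h_t(s_{t+1})-\sum_{s'}p(s'|e_t)h_t(s').
\]
These are martingale differences bounded by $2H$. We claim that, on every path,
\begin{equation}\label{eq:steer}
n\,d(x_n,D)\le C\sqrt n+\sum_{t\le n}\xi_t
+C\sum_{t\le n}\big(\one\{t\text{ is bad}\}+t\,\one\{i_t\ne i_{t-1}\}\big).
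\end{equation}
Let $V_t(i)=\big(t^2d(x_t,D_i)^2+t+1\big)^{1/2}$. Then
$V_{t-1}(i_t)^2=\|w_t\|^2+t$ and $t(x_t-z_t)=w_t+\uc(e_t)-z_t$, so
\[
V_t(i_t)^2\le V_{t-1}(i_t)^2+2\langle w_t,\uc(e_t)-z_t\rangle+5 .
\]
A change of piece alters $V_{t-1}$ by at most $2t$. By concavity of the square
root,
\begin{equation}\label{eq:V}
V_t(i_t)\le V_{t-1}(i_{t-1})+2t\,\one\{i_t\ne i_{t-1}\}
+\langle\lambda_t,\uc(e_t)-z_t\rangle+3/\sqrt t .
\end{equation}
Suppose that step $t$ is not bad, that the leader does not explore, and that
$e_t$ is known. Then $q_t(\cdot|e_t)=p(\cdot|e_t)$. Since $z_t$ is a projection
and $q_t\in\cP_{i_t}$, we also have
$\langle\lambda_t,z_t\rangle=\max_{z\in D_{i_t}}\langle\lambda_t,z\rangle\ge
v_{q_t}(\lambda_t)$. Equation \eqref{eq:dp} now gives
\begin{equation}\label{eq:drift}
\langle\lambda_t,\uc(e_t)-z_t\rangle\le h_t(s_t)-h_t(s_{t+1})+\xi_t .
\end{equation}
At any other step, \eqref{eq:drift} holds after $2+2H$ is added on the right.
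Among the first $n$ steps, at most $|\cS|\sqrt n$ explore, and each triple is
played while unknown at most $\lceil n^{1/4}\rceil$ times.

It remains to bound
\[
\sum_{t\le n}\big(h_t(s_t)-h_t(s_{t+1})\big)\le2H+\sum_{t<n}\|h_{t+1}-h_t\|_\infty .
\]
Suppose that steps $t$ and $t+1$ are sound, have the same known triples, and
have $i_{t+1}=i_t$. Then $q_{t+1}=q_t$. Let $\rho(x)$ be $x$ minus its projection
on $D_{i_t}$. This map is $1$-Lipschitz, so \eqref{eq:speed} gives
\[
\|w_{t+1}-w_t\|=\|t\rho(x_t)-(t-1)\rho(x_{t-1})\|\le4 .
\]
The vector $\lambda_t$ consists of the first $K$ coordinates of the unit vector
along $(w_t,\sqrt t)$. Hence $\|\lambda_{t+1}-\lambda_t\|\le10/\sqrt t$ and
$\|h_{t+1}-h_t\|_\infty\le10H/\sqrt t$.

For all other $t$ use the bound $\|h_{t+1}-h_t\|_\infty\le2H$. A triple can cease
to be known only when $\lceil t^{1/4}\rceil$ increases, so the set of known
triples changes at most $Cn^{1/4}$ times in $n$ steps. The remaining cases are
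charged to bad steps and to changes of piece. Summing \eqref{eq:V} proves
\eqref{eq:steer}.

\medskip\noindent\emph{Step 3: The rate.}
For $L=0$ there is nothing to prove. Let $L=\infty$. On $G_t$ we have
$\delta_{i_t}(p)=\infty$. Then step $t$ is not bad, and $i_{t+1}=i_t$ by
\eqref{eq:sound}. By \eqref{eq:eps}, the last sum in \eqref{eq:steer} has bounded
expectation. Thus $R_n\le Cn^{-1/2}$.

Now let $1\le L<\infty$. We claim that, for $1\le j\le L$ and $t\ge1$,
\begin{equation}\label{eq:safe}
\delta_{i_t}(p)\ge j\qquad\text{on the event }G_{\ell_{j-1}(t)}.
\end{equation}
By \eqref{eq:ell}, $\ell_j$ increases by exactly $1$ between $\ell_{j-1}(t)$ and
$t$. So $\ell_j(x)+U$ is an integer for some $x\in(\ell_{j-1}(t),t]$, and test $j$
is due at step $m=\lceil x\rceil\le t$. On the stated event, steps $m,\dots,t$ are
sound. At step $m$ the current piece either passes test $j$ or is replaced by
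one that passes test $L$. Any later replacement also passes test $L$. Since
$p\in\cQ_n$ at each of these steps, \eqref{eq:safe} follows.

Use \eqref{eq:safe} with $j=1$, and then \eqref{eq:compare} with $j=0$. Since
$\varepsilon$ decays faster than any power,
\[
\PP(t\text{ is bad})\le\varepsilon(\ln t)\le C\,r_L(t).
\]
Whether test $j$ is due at step $t+1$ depends only on $U$, and the probability
is at most $\ell_j(t+1)-\ell_j(t)\le\ell_j'(t)$. Let $j<L$. On $G_{\ell_j(t)}$ we
have $\delta_{i_t}(p)\ge j+1$ by \eqref{eq:safe}, and $\cQ_{t+1}\subseteq\cN(p)$
by \eqref{eq:sound}. On that event, $i_t$ therefore passes test $j$ at step $t+1$.
By \eqref{eq:eps} and \eqref{eq:compare},
\[
\PP(i_{t+1}\ne i_t)\le\ell_L'(t)+\sum_{j=1}^{L-1}\ell_j'(t)\,\varepsilon(\ell_j(t))
\le C\,\ell_L'(t)=C\,\frac{r_L(t)}t .
\]
Taking expectations in \eqref{eq:steer} gives
$nR_n\le C\big(\sqrt n+\sum_{t\le n}r_L(t)\big)$. By \eqref{eq:slow},
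$R_n\le C\,r_L(n)$.

\medskip\noindent\emph{Step 4: Consistency.}
Let $L\le k^*$. If $L\ge1$, choose $i^\circ$ with
$\delta_{i^\circ}(\cN(p))\ge L$. If $L=0$, choose $i^\circ$ with
$p\in\cP_{i^\circ}$. By \eqref{eq:sound}, this piece passes all tests $j\le L$ at
every sound step. At such steps the cyclic search can neither skip it nor leave
it. By \eqref{eq:eps}, almost surely all late steps are sound, so the piece
changes finitely often.

Also, almost surely only finitely many steps are bad. For $L\in\{0,\infty\}$ no
sound step is bad, and for other $L$ this follows from \eqref{eq:safe} with
$j=1$. Finally, $\frac1n\sum_{t\le n}\xi_t\to0$ almost surely. Hence
$d(x_n,D)\to0$ almost surely, by \eqref{eq:steer}.
\end{proof}

\begin{remark}
The slow rates arise because one strategy must serve all horizons. Suppose
$k\ge1$. Take $L=1$, but make test $1$ due only at steps $2\le t_1<t_2<\cdots$
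with $t_{u+1}>t_u^2$. Steps 1 and 2 apply unchanged, and on $G_{t_u}$ no step
from $t_u$ on is bad. So \eqref{eq:steer} gives $R_n\le Cn^{-1/2}$ at the horizons
$n=t_u^2$. In particular, the $\limsup$ in \eqref{eq:lower} cannot be replaced by
a $\liminf$.
\end{remark}

\section{Conclusion}

We have determined the optimal rate of learning to approach a disjoint union of
convex sets, for every family of kernels satisfying Assumptions \ref{as:irr} and
\ref{as:cover}. A power law is possible exactly when each connected component of
the graph of kernels has a piece that is approachable throughout that
component. Otherwise the rate is given by a level of the inverse Ackermann
hierarchy, and every level occurs.

We have not classified infinite compact families of kernels, where chains of
indistinguishable kernels can have unbounded length. Nor have we classified
targets whose pieces meet, where the leader may be able to travel inside the
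target. Further rates may appear in both cases.

\section*{Appendix}

\begin{proof}[Proof of Proposition \ref{pr:dp}]
(i) Let $X_0=\{s\}$. Obtain $X_{u+1}$ from $X_u$ by adding every state $s'$ with
$p(X_u|s',a,b)>0$ for all $a,b$. If $X_{u+1}=X_u\ne\cS$, some stationary pair
makes the complement of $X_u$ closed, contrary to Assumption \ref{as:irr}. So
$X_{|\cS|-1}=\cS$. From $X_{u+1}\setminus X_u$ the next state lies in $X_u$ with
probability at least $1/M$, and (i) follows.

(ii) Fix a state $s^\circ$. For a real function $\phi$ on triples, define
\[
(T_\phi h)(s)=\min_a\max_b\Big[\phi(s,a,b)+\sum_{s'\ne s^\circ}p(s'|s,a,b)h(s')\Big],
\qquad
(Qh)(s)=\max_{a,b}\sum_{s'\ne s^\circ}p(s'|s,a,b)h(s').
\]
Pointwise, $|T_\phi h-T_{\phi'}h'|\le\|\phi-\phi'\|_\infty+Q|h-h'|$. By (i),
$Q^{|\cS|}\one\le1-M^{-|\cS|}$. So $T_\phi^{|\cS|}$ is a contraction, $T_\phi$ has
a unique fixed point $h^\phi$, and
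\[
\|h^\phi-h^{\phi'}\|_\infty\le|\cS|M^{|\cS|}\|\phi-\phi'\|_\infty .
\]
Take $\phi=\langle\lambda,\uc\rangle-v$. Then $h^\phi\le0$ for $v=\|\lambda\|$ and
$h^\phi\ge0$ for $v=-\|\lambda\|$. For some $v$ in between, $h^\phi(s^\circ)=0$,
and this pair $(v,h^\phi)$ solves \eqref{eq:dp}.

Let $(v,h)$ and $(v',h')$ be any solutions for $\lambda$ and $\lambda'$. Comparing
the equations at a maximizer of $h-h'$ gives $v-v'\le\|\lambda-\lambda'\|$. By
symmetry, $v_p$ is unique and $1$-Lipschitz. The displayed bound now gives the
constant $H$ for $h_{p,\lambda}=h^\phi$. For $\lambda=0$ we have $\phi=0$ and
$h^\phi=0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:ell}]
The qualitative properties hold for $\ell_0$. Assume them for $\ell_j$, and let
$\psi_u$ be the $u$-th iterate of $\ell_j$. Since $\psi_u(x)\le x-u$, the
recursion \eqref{eq:ell} terminates, and $\ell_{j+1}=u-1+\psi_u$ on
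$(-\infty,u+1]$. So $\ell_{j+1}$ is continuously differentiable, concave and
strictly increasing. By concavity, $\ell_{j+1}(x)\le x-1$ and $\ell_{j+1}'\le1$.
Then \eqref{eq:ell} gives $\ell_{j+1}\le\ell_j$, $\ell_{j+1}'\le\ell_j'$ and
$\sup\ell_{j+1}=1+\sup\ell_{j+1}$. The last identity shows that $\ell_{j+1}$ is
unbounded above.

The same induction shows that each $\ell_j$ is smooth outside a locally finite
set. Off these sets, put $\eta_j=-(\ln\ell_j')'$, which vanishes for $x<1$. We
claim that $\eta_j(x)\le3^j/x$ for $x>1$. This holds for $j=0$. From
$\ell_{j+1}'(x)=\prod_{u\ge0}\ell_j'(\psi_u(x))$, and $\psi_u'(x)\le1/x$ for
$u\ge1$, we get
\[
\eta_{j+1}(x)=\sum_{u\ge0}\eta_j(\psi_u(x))\,\psi_u'(x)
\le\frac{3^j}x\Big(1+\sum_{u\ge1:\ \psi_u(x)>1}\frac1{\psi_u(x)}\Big)
\le\frac{3^{j+1}}x .
\]
The last step uses $\ell_j(y)\le\ln y\le y/2$ for $y>1$. This proves the claim,
and integration gives $\ell_j'(x)\ge\max\{1,x\}^{-3^j}$ for all $x$.

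Differentiating \eqref{eq:ell} gives
\[
\ell_L'(x)=\ell_j'(x)\prod_{l=j}^{L-1}\ell_{l+1}'(\ell_l(x)).
\]
Each factor in the product is at least $\max\{1,\ell_j(x)\}^{-3^L}$, which proves
\eqref{eq:compare}. For $j=0$ the product equals $r_L(x)$. Hence, for large $x$,
\[
-(\ln r_L)'(x)\le\sum_{l<L}\frac{3^L}{x\,\ell_l(x)}\le\frac1{2x}.
\]
So $\sqrt x\,r_L(x)$ is positive and eventually nondecreasing. Consequently
$\sqrt t\,r_L(t)\le C\sqrt n\,r_L(n)$ for all $1\le t\le n$. The case $t=1$ gives
$\sqrt n\le Cn\,r_L(n)$. Dividing by $\sqrt t$ and summing over $t$ gives the
rest of \eqref{eq:slow}.
\end{proof}

\end{document}
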